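# Every sequential test for a change from a known distribution is nearly matched by a mixture rule: an approximate complete class theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric change detectors, such as windowed Kolmogorov–Smirnov tests, are usually offered as alternatives to likelihood-ratio procedures. We show that, for independent observations with a known pre-change distribution, no detector can gain much over Pollak's mixture form of the Shiryaev–Roberts rule. Take any stopping rule with average run length at least $\gamma$, and any $c,\varepsilon>0$. There is one prior whose mixture rule has average run length at least $c$ and worst-case expected delay at most $1+c/\gamma+\varepsilon$ times that of the given rule, against all post-change distributions simultaneously. The bound is non-asymptotic and holds on any sample space. At $c=\gamma$ the constant 2 is best possible. For binned data, the loss at $c=\gamma$ can instead be bounded by an additive constant that depends on the two distributions, but not on $\gamma$ or the rule. For binned data we also characterize the attainable delay functions within a factor of two. The prior depends on the given rule and is obtained by a fixed-point argument.

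**Key words:** sequential testing, complete class, Shiryaev–Roberts rule, anomaly detection

## 1 Introduction

### 1.1 Choosing a detector for radiation anomalies

A radiation monitor records the energies of arriving gamma rays. A nearby source changes their distribution, and the monitor should report this quickly while seldom raising a false alarm. The background spectrum can be surveyed in advance. The spectrum after the change cannot, since it depends on the isotope, the shielding and the surrounding buildings.

The designer therefore has to choose among many kinds of detector. Some scan a distance between distributions, some maximize a likelihood, and some estimate the new density as data arrive. Each is fast against some anomalies and slow against others. This raises a basic question: at a given false-alarm rate, which combinations of delays are attainable, and what kind of detector is needed to attain them?

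We show that one classical family nearly suffices when the observations are independent and the background is known. It consists of the mixture rules of Pollak (1987), which average a likelihood ratio over a prior and sum over possible changepoints. The result has three main features.

1. **It is uniform.** One prior nearly matches a given detector against every post-change distribution. There is no smoothness, separation or absolute-continuity assumption, and no limit is taken (Theorem 1).
2. **The loss is small.** The delay factor is arbitrarily close to 2 under the same false-alarm constraint, and 2 is optimal (Proposition 2). It tends to 1 as the constraint is relaxed by a growing factor. For binned data and each fixed anomaly, the loss under the same constraint is a bounded number of observations (Theorem 3).
3. **It describes what is attainable.** For binned data, a target delay function is attainable, up to a factor of two, exactly when it satisfies one inequality for each prior (Corollary 4).

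### 1.2 A motivating comparison

Madrid Padilla, Athey, Reinhart and Scott (2016) proposed a windowed Kolmogorov–Smirnov (KS) test for this problem. They compared it with a version of Pollak's rule that placed independent gamma priors on 2,048 channel rates. On radiological spectra the KS test was much faster: in one cobalt experiment the average delays were 2.9 and 22.0 time steps. In their Gaussian experiment, Pollak's rule was the faster one.

One might conclude that mixture rules suit parametric problems and that nonparametric problems need something else. Our theorems show that, in the model studied here, a large gap in delay can always be traced to the choice of prior.

### 1.3 Outline

Section 2 gives the model and reviews related work. Section 3 defines mixture rules and states the main results. Section 4 gives a version for moving detectors and transient sources. Section 5 discusses limitations. All proofs are in the appendix.

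## 2 Background on detecting a change in distribution

### 2.1 The assumed model

Let $y_1,y_2,\ldots$ be independent observations in a measurable space $\Omega$. Up to an unknown changepoint $v\ge0$ they have a known distribution $F_0$. Afterwards they have an unknown distribution $F$. We write $P_{v,F}$ for this law, $P_\infty$ for the law with no change, and $E_F$ for $E_{0,F}$. In the application $y_t$ is the energy of the $t$th photon, so the sensitivity of the device does not enter.

A *rule* is a stopping time $\tau\ge1$ for the sequence $(y_t,u_t)$, where the $u_t$ are independent uniform variables available for randomization. Its average run length is $E_\infty\tau$. Its delays in the senses of Pollak (1985) and Lorden (1971) are

$$
d_\tau(F)=\sup_v E_{v,F}(\tau-v\mid \tau>v),\qquad
\bar d_\tau(F)=\sup_v\operatorname{ess\,sup}E_{v,F}\{(\tau-v)^+\mid\mathcal F_v\}.
$$

Here $\mathcal F_v$ is the history up to $v$, and the first supremum is over those $v$ with $P_\infty(\tau>v)>0$. Always $1\le d_\tau\le\bar d_\tau$. We bound the larger delay of the mixture rule by the smaller delay of its competitor, so the results hold under either criterion.

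The *binned model* is the case $\Omega=\{1,\ldots,D\}$, $D\ge2$, with background probabilities $f_0(j)>0$.

### 2.2 Connections with previous work

**Known or parametric changes.** When $F$ is known, CUSUM is exactly optimal for Lorden's criterion (Moustakides, 1986). The rule of Shiryaev (1963) and Roberts (1966) is exactly optimal when it is restarted after false alarms and the change occurs late (Pollak and Tartakovsky, 2009). We borrow from that analysis the device of summing a change of measure over all changepoints. For parametric families, likelihood-based rules are asymptotically optimal (Lorden, 1971; Lai, 1998).

**Nonparametric changes.** First-order optimal rules have been built from density estimates (Liang and Veeravalli, 2024) and from mixtures of predictive distributions (Halme, Poor and Koivunen, 2026). The e-detectors of Shin, Ramdas and Rinaldo (2024) extend the Shiryaev–Roberts construction to composite backgrounds. Ramdas (2026) characterizes detectability in i.i.d. models and finds the optimal coefficient of $\log\gamma$ for each fixed post-change law. Pointwise limits of this kind do not describe the trade-off between different anomalies at a fixed $\gamma$, which is our subject.

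**Complete classes.** Under suitable conditions, Wald's (1950) theory reduces a decision problem to Bayes rules and their limits. Here those rules would involve a joint prior on $(v,F)$ and the solution of an optimal stopping problem over posteriors. Our conclusion is approximate but much more specific: every changepoint has the same weight, and one scalar statistic is compared with a constant. Ramdas, Ruf, Larsson and Koolen (2020) show that admissible anytime-valid tests rest on nonnegative martingales, which need not be mixtures of i.i.d. likelihood ratios. Inequality (4) below resembles the competitive optimality of the log-optimal portfolio (Bell and Cover, 1980), and Lemma 8 is an argument of Fan (1961). We know of no earlier result that compares an arbitrary detector with a mixture rule uniformly over all post-change distributions.

## 3 Stopping rules from mixtures of likelihood ratios

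### 3.1 The classical mixture rule

A *likelihood ratio* is a bounded measurable function $h\ge0$, defined at every point of $\Omega$, with $\int h\,dF_0=1$. Write $F_h$ for the distribution $h\,dF_0$. A *prior* $\pi$ is a probability measure on a measurably parametrized family of likelihood ratios. In the binned model we identify a spectrum $f$ with $h=f/f_0$. Define

$$
R^\pi_{v,t}=\sum_{s=v}^{t-1}\int\prod_{i=s+1}^{t}h(y_i)\,\pi(dh),
\qquad
T_{\pi,c}=\min\{t\ge1:R^\pi_{0,t}\ge c\}. \tag{1}
$$

This rule is easy to calibrate, since $E_\infty T_{\pi,c}\ge c$ for every prior (Lemma 6). Also $R^\pi_{0,t}\ge R^\pi_{v,t}$, so pre-change data can only hasten the alarm. Hence

$$
\bar d_{T_{\pi,c}}(F)=d_{T_{\pi,c}}(F)=E_FT_{\pi,c}. \tag{2}
$$

###3.2 A first comparison with the KS statistic

For binned data one can guess a prior that imitates the KS test. Choose a cut $j$ uniformly from $\{1,\ldots,D-1\}$ and $q$ uniformly from $[0,1]$. Rescale $f_0$ to have mass $q$ in the bins up to $j$ and mass $1-q$ above.

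Suppose a window of $n$ photons has KS statistic $\Delta=\sqrt n\max_j|\hat F(j)-F_0(j)|$. The beta integral and Pinsker's inequality show that its mixture likelihood ratio is at least

$$
\frac{e^{2\Delta^2}}{(D-1)(n+1)}.
$$

This argument uses the particular form of the statistic, and it loses a factor that grows with $D$ and $n$. The next theorem has neither limitation.

### 3.3 Properties of the class of mixture rules

**Theorem 1.** *In the model of Section 2.1, let $\tau$ be any rule with $E_\infty\tau\ge\gamma\ge1$, and let $c,\varepsilon>0$. There is a prior $\pi$ such that $E_\infty T_{\pi,c}\ge c$ and*

$$
\bar d_{T_{\pi,c}}(F)\le\Big(1+\frac c\gamma+\varepsilon\Big)\,d_\tau(F)
\quad\text{for every distribution }F\text{ on }\Omega. \tag{3}
$$

*In the binned model one may take $\varepsilon=0$.*

For example, $c=\gamma/100$ costs about one percent in delay and lowers the logarithm of the guaranteed run length by about 4.6. These numbers do not depend on the background, the anomaly or the number of bins.

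The main step is an inequality that holds for *every* finitely supported prior and every rule with $E_\infty\tau\ge\gamma$:

$$
\sum_h\pi(h)\,\frac{\bar d_{T_{\pi,c}}(F_h)}{d_\tau(F_h)}\le1+\frac c\gamma. \tag{4}
$$

Terms with an infinite denominator are read as zero.

To see why it holds, restart $\tau$ after each alarm and fix an alarm time $t$. Consider the changepoints $v$ for which $R^\pi_{v,t}<c$. Their mixture likelihood ratios add up to less than $c$, because $R^\pi_{v,t}$ is a tail sum of those same ratios. False alarms occur at rate at most $1/\gamma$. A change of measure therefore shows that $\tau$ raises, on average, at most $c/\gamma$ alarms between the change and the alarm of the mixture rule. A fixed-point argument then turns this average over $h$ into a bound for each $h$.

Some loss cannot be avoided.

**Proposition 2.** *Let $0<r\le1$ and $\varepsilon>0$. There are a two-bin background, a distribution $F$, a number $\gamma$ and a randomized rule $\tau$ with $E_\infty\tau\ge\gamma$, such that every mixture rule $T$ with $E_\infty T\ge r\gamma$ has*

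$$
d_T(F)\ge\Big(\frac2{2-r}-\varepsilon\Big)\bar d_\tau(F).
$$

Thus the constant in (3) is optimal at $c=\gamma$. For $c<\gamma$, the excess $c/\gamma$ is optimal within a factor of two.

The delays in Proposition 2 are very short. For a fixed anomaly in the binned model, the loss stays bounded however large $\gamma$ becomes.

**Theorem 3.** *In the binned model, let $\tau$ be any rule with $E_\infty\tau\ge\gamma\ge1$. There is a prior $\pi$ such that $E_\infty T_{\pi,\gamma}\ge\gamma$ and*

$$
\bar d_{T_{\pi,\gamma}}(f)\le d_\tau(f)+C(f,f_0)\quad\text{for every }f\ne f_0,
$$

*where $C(f,f_0)<\infty$ depends on neither $\gamma$ nor $\tau$.*

For binned data, then, mixture rules can match any asymptotic expansion of the delay up to its constant term. This includes any $\log\log\gamma$ term.

We can also describe the attainable delays. In the binned model, let $\mathcal C$ be a nonempty closed set of spectra and let $e:\mathcal C\to(0,\infty)$ be a target delay function. Put

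$$
V(\gamma)=\inf_{\tau:\,E_\infty\tau\ge\gamma}\ \sup_{f\in\mathcal C}\frac{d_\tau(f)}{e(f)},
\qquad
W(c)=\sup_\pi\sum_f\pi(f)\frac{E_fT_{\pi,c}}{e(f)},
$$

where $\pi$ ranges over finitely supported priors on $\mathcal C$. Define $\bar V$ in the same way as $V$, with Lorden's delay.

**Corollary 4.** *In this setting, for all $c,\gamma\ge1$,*

$$
V(c)\le\bar V(c)\le W(c)\le(1+c/\gamma)\,V(\gamma).
$$

So $W(\gamma)\le2$ is necessary for attaining the target, and the proof shows that $W(\gamma)\le1$ is sufficient. The definition of $W$ involves no optimization over stopping rules. It also follows that the Pollak and Lorden minimax delays over $\mathcal C$ differ by a factor of at most two.

## 4 Application to moving detectors

A moving detector sees a varying background, and a source may be visible only briefly. The counting argument behind (4) needs neither independence nor a persistent change.

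Let $P_\infty$ be a fully specified law on a filtered space, and let $\Theta$ be a compact metric space of source descriptions. Assume that $P_{v,\theta}$ agrees with $P_\infty$ on $\mathcal F_v$. For $t>v$, assume that it has a density $\Lambda_{v,t}(\theta)$ with respect to $P_\infty$ on $\mathcal F_t$, continuous in $\theta$ at each sample point. Extend (1) by

$$
R^\pi_{v,t}=\sum_{s=v}^{t-1}\int\Lambda_{s,t}(\theta)\,\pi(d\theta).
$$

A *procedure* is any adapted sequence of alarm indicators $a_t\in\{0,1\}$. Let $U(m)=E_\infty\sum_{t\le m}a_t$ be its expected number of false alarms. This is the quantity controlled by Madrid Padilla et al. (2016).

**Theorem 5.** *Under these assumptions, fix a procedure, integers $K,M\ge1$, and a nonincreasing, lower semicontinuous, integrable function $g:[0,\infty)\to[0,\infty]$. There is a prior $\pi$ on $\Theta$ such that, for every $\theta$,*

$$
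\frac1K\sum_{v=0}^{K-1}\sum_{t=v+1}^{v+M}E_{v,\theta}\big[a_t\,g(R^\pi_{v,t})\big]\le\frac{U(K+M)}K\int_0^\infty g(x)\,dx. \tag{5}
$$

Suppose $U(m)\le m/\gamma$, and take $g(x)=\mathbf 1\{x<c\}$. Let the changepoint be uniform on $\{0,\ldots,K-1\}$, and run both methods on the same data, restarting the mixture rule after each of its alarms. Consider the event that the given procedure alarms within $M$ steps of the change and strictly before the mixture rule does. For every source, this event has probability at most

$$
\Big(1+\frac MK\Big)\frac c\gamma .
$$

This covers inverse-square intensity profiles, routes that react to earlier readings, and overdispersed counts, whenever the likelihood ratios satisfy the assumptions above. Unlike Theorem 1, it averages over the changepoint.

## 5 Discussion

With independent observations and a known background, designing a detector amounts to choosing a prior, up to the losses stated above. Up to the same losses, a lower bound on delay need only be proved for mixture rules.

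The results have several limitations. They do not cover an unknown background. The constant in Theorem 3 is not uniform in $f$. For $c<\gamma$, a gap remains between Theorem 1 and Proposition 2.

The results also do not make the matching rule cheap to compute, so simple statistics such as KS keep a practical advantage. The search for the prior can at least be made convex. The function $g(x)=(2-x/c)^+$ dominates $\mathbf 1\{x<c\}$, has integral $2c$, and makes the left side of (5) convex in $\pi$. We make no claim about the cost of solving that problem.

## References

Bell, R. M. and Cover, T. M. (1980). Competitive optimality of logarithmic investment. *Mathematics of Operations Research* 5, 161–166.

Fan, K. (1961). A generalization of Tychonoff's fixed point theorem. *Mathematische Annalen* 142, 305–310.

Halme, T., Poor, H. V. and Koivunen, V. (2026). Adaptive sequential change detection using mixtures of predictive distributions. arXiv:2606.05072.

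Knaster, B., Kuratowski, C. and Mazurkiewicz, S. (1929). Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. *Fundamenta Mathematicae* 14, 132–137.

Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Transactions on Information Theory* 44, 2917–2929.

Liang, Y. and Veeravalli, V. V. (2024). Quickest change detection with post-change density estimation. *IEEE Transactions on Information Theory* 70.

Lorden, G. (1971). Procedures for reacting to a change in distribution. *Annals of Mathematical Statistics* 42, 1897–1908.

Madrid Padilla, O. H., Athey, A., Reinhart, A. and Scott, J. G. (2016). Sequential nonparametric tests for a change in distribution: an application to detecting radiological anomalies. arXiv:1612.07867.

Moustakides, G. V. (1986). Optimal stopping times for detecting changes in distributions. *Annals of Statistics* 14, 1379–1387.

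Pollak, M. (1985). Optimal detection of a change in distribution. *Annals of Statistics* 13, 206–227.

Pollak, M. (1987). Average run lengths of an optimal method of detecting a change in distribution. *Annals of Statistics* 15, 749–779.

Pollak, M. and Tartakovsky, A. G. (2009). Optimality properties of the Shiryaev–Roberts procedure. *Statistica Sinica* 19, 1729–1739.

Ramdas, A. (2026). A complete characterization of sequential testability and change detectability in i.i.d. models. arXiv:2609.05752.

Ramdas, A., Ruf, J., Larsson, M. and Koolen, W. (2020). Admissible anytime-valid sequential inference must rely on nonnegative martingales. arXiv:2009.03167.

Roberts, S. W. (1966). A comparison of some control chart procedures. *Technometrics* 8, 411–430.

Shin, J., Ramdas, A. and Rinaldo, A. (2024). E-detectors: a nonparametric framework for sequential change detection. *New England Journal of Statistics in Data Science* 2, 229–260.

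Shiryaev, A. N. (1963). On optimum methods in quickest detection problems. *Theory of Probability and Its Applications* 8, 22–46.

Wald, A. (1950). *Statistical Decision Functions*. Wiley.

## A Proof of technical results

### Four lemmas

Lemmas 6 and 7 are stated in the setting of Section 4, but use neither compactness nor continuity. They apply to Section 2.1 with $\Lambda_{v,t}(h)=\prod_{i=v+1}^th(y_i)$. We use the convention $0\cdot\infty=0$. The first lemma is standard.

**Lemma 6.** *For every prior, $E_\infty T_{\pi,c}\ge c$.*

*Proof.* Write $T=T_{\pi,c}$. We may assume $P_\infty(T<\infty)=1$. Changing measure on each event $\{T=t\}$ gives

$$
c\le E_\infty R^\pi_{0,T}
=\sum_{v\ge0}\int P_{v,\theta}(v<T<\infty)\,\pi(d\theta)
\le\sum_{v\ge0}P_\infty(T>v)=E_\infty T.\qquad\square
$$

**Lemma 7.** *For every finitely supported prior $\pi$, inequality (5) holds after its left side is averaged over $\theta\sim\pi$.*

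*Proof.* Put $R^\pi_{t,t}=0$. Then $\int\Lambda_{v,t}\,d\pi=R^\pi_{v,t}-R^\pi_{v+1,t}$. By a change of measure, $K$ times the averaged left side is at most

$$
\sum_{t=1}^{K+M}E_\infty\Big[a_t\sum_{v=0}^{t-1}\big(R^\pi_{v,t}-R^\pi_{v+1,t}\big)\,g(R^\pi_{v,t})\Big].
$$

Since $g$ is nonincreasing, the $v$th term of the inner sum is at most the integral of $g$ over $(R^\pi_{v+1,t},R^\pi_{v,t}]$. These intervals are disjoint, so the inner sum is at most $\int_0^\infty g$. $\square$

**Lemma 8.** *Let $\Theta$ be a compact metric space. For each $\theta$, let $\Phi(\pi,\theta)\in[0,\infty]$ be lower semicontinuous in the prior $\pi$ under weak convergence. Suppose $\sum_\theta\pi(\theta)\Phi(\pi,\theta)\le s$ for every finitely supported $\pi$. Then some prior satisfies $\Phi(\pi,\theta)\le s$ for all $\theta$.*

*Proof.* We use the theorem of Knaster, Kuratowski and Mazurkiewicz (1929). It says that closed subsets $C_1,\ldots,C_k$ of a simplex with $k$ vertices have a common point if, for each index set $J$, the face with vertices in $J$ is covered by $\bigcup_{i\in J}C_i$.

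The sets $C_\theta=\{\pi:\Phi(\pi,\theta)\le s\}$ are closed. By hypothesis, each finitely supported $\pi$ belongs to $C_\theta$ for some $\theta$ in its support. Apply the theorem to the simplex of priors on any finite subset of $\Theta$. It shows that the $C_\theta$ have the finite intersection property. The set of all priors is weakly compact, so the $C_\theta$ have a common point. $\square$

For the last lemma we return to Section 2.1. Given $\tau$ with $E_\infty\tau\ge\gamma$, form a procedure $(a_t)$ by restarting $\tau$ on fresh observations after each alarm. The elementary renewal theorem gives $\lim U(m)/m\le1/\gamma$. Define

$$
N(\pi,c,F)=\frac1K\sum_{v=0}^{K-1}\sum_{t=v+1}^{v+M}P_{v,F}\big(a_t=1,\ R^\pi_{v,t}<c\big).
$$

**Lemma 9.** *Suppose $d_\tau(F)<\infty$. Under $P_{v,F}$, the mean wait from $v$ to the next alarm is at most $d_\tau(F)$. Moreover, for every prior,*

$$
E_F\min(T_{\pi,c},M)\le d_\tau(F)\,\{1+N(\pi,c,F)\}. \tag{6}
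$$

*Proof.* Let $\alpha_1<\alpha_2<\cdots$ be the alarm times after $v$. Condition on the most recent start at or before $v$ having occurred at $v-k$. The mean of $\alpha_1-v$ is then $E_{k,F}(\tau-k\mid\tau>k)\le d_\tau(F)$. Each later gap $\alpha_{i+1}-\alpha_i$ is independent of $\mathcal F_{\alpha_i}$ and has mean $E_F\tau\le d_\tau(F)$.

Let $S$ be the first $t>v$ with $R^\pi_{v,t}\ge c$ or $t=v+M$. Then $S-v$ has the law of $\min(T_{\pi,c},M)$ under $P_{0,F}$. The time $S$ is no later than the first alarm at or after it, so

$$
S-v\le(\alpha_1-v)+\sum_{i\ge1}\mathbf 1\{\alpha_i<S\}\,(\alpha_{i+1}-\alpha_i).
$$

The event $\{\alpha_i<S\}$ belongs to $\mathcal F_{\alpha_i}$. It implies $\alpha_i\le v+M$ and $R^\pi_{v,\alpha_i}<c$. Taking expectations and averaging over $v<K$ gives (6). $\square$

### Proof of Theorem 1

The bound on the run length is Lemma 6.

**Inequality (4).** Let $\pi$ be finitely supported. Lemma 7 with $g=\mathbf 1_{[0,c)}$ gives

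$$
\sum_h\pi(h)N(\pi,c,F_h)\le c\,U(K+M)/K. \tag{7}
$$

Divide (6) by $d_\tau(F_h)$, average over $h$, and apply (7). Let $K\to\infty$ and then $M\to\infty$. Monotone convergence and (2) give (4).

**The binned model.** Let $\Theta$ be the simplex of spectra. Put $\Phi(\pi,f)=E_fT_{\pi,c}/d_\tau(f)$, read as zero if $d_\tau(f)=\infty$. For fixed data, $R^\pi_{0,t}$ is continuous in $\pi$, so $\{\pi:T_{\pi,c}>m\}$ is open. Therefore $E_fT_{\pi,c}=\sum_{m\ge0}P_{0,f}(T_{\pi,c}>m)$ is lower semicontinuous in $\pi$. Inequality (4) and Lemma 8 give (3) with $\varepsilon=0$.

**A general sample space.** We approximate the procedure by one based on finitely many bins. We then spend a little prior mass to cover the data on which the approximation fails.

Fix $\eta\in(0,1)$ and set $c'=c/(1-\eta)$. Choose $M$, $K$ and $\delta>0$, in that order, so that

$$
\frac cM\le\frac\eta2,\qquad
\frac{U(K+M)}K\le\frac{1+\eta}\gamma,\qquad
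M\delta+Mc'\delta^2\le\eta,\qquad
\delta+2c\delta M^{M+1}\le\frac\eta2 .
$$

*Step 1: approximation.* For $m\le M$ and $y\in\Omega^m$, fix the observations at times $v+1,\ldots,v+m$ to be $y$. Integrate $a_{v+m}$ over the randomization and the $v$ earlier observations, drawn from $F_0$. Then average over $v<K$. This defines a measurable function $\phi_m:\Omega^m\to[0,1]$ at every point. By Fubini's theorem, for every $F$,

$$
N(\pi,c,F)=\sum_{m=1}^ME_F\big[\phi_m\,\mathbf 1\{R^\pi_{0,m}<c\}\big]. \tag{8}
$$

Linear combinations of indicators of measurable rectangles are dense in $L^1(F_0^m)$. So there are a finite partition of $\Omega$ and functions $\psi_m:\Omega^m\to[0,1]$, constant on products of its cells, with

$$
E_\infty|\phi_m-\psi_m|\le\delta^2\qquad(m\le M).
$$

We may take $\psi_m=0$ whenever a coordinate lies in an $F_0$-null cell.

*Step 2: a prior on histograms.* Let $\Theta$ be the simplex of likelihood ratios that are constant on cells and zero on null cells. Put

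$$
\Phi(\rho,h)=\sum_{m=1}^ME_{F_h}\big[\psi_m\,\mathbf 1\{R^\rho_{0,m}<c'\}\big].
$$

This is lower semicontinuous in $\rho$. On the event in the indicator,

$$
\int\prod_{i\le m}h(y_i)\,\rho(dh)\le R^\rho_{0,m}<c'.
$$

Replacing $\psi_m$ by $\phi_m$ therefore changes the $\rho$-average of $\Phi(\rho,\cdot)$ by at most $Mc'\delta^2$. By (7), (8) and Lemma 8, there is a prior $\rho$ with

$$
\Phi(\rho,h)\le(1+\eta)\,c'/\gamma+Mc'\delta^2\quad\text{for all }h\in\Theta. \tag{9}
$$

The same bound holds when $F_h$ is replaced by an arbitrary $F$. To see this, choose $h\in\Theta$ such that $F_h$ gives each non-null cell at least as much mass as $F$ does. The integrands are nonnegative, constant on products of cells, and zero if a coordinate is in a null cell. Their expectations under $F$ are thus at most those under $F_h$.

*Step 3: covering the exceptional data.* Let $B_m=\{\phi_m>\psi_m+\delta\}$. Markov's inequality gives $F_0^m(B_m)\le\delta$. By the construction of product measure, $B_m$ is covered by countably many measurable rectangles of total measure at most $2\delta$.

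For each such rectangle $C_1\times\cdots\times C_m$ with no null side, place mass $c\,m^m\prod_iF_0(C_i)$ on the likelihood ratio

$$
h=\frac1m\sum_{i=1}^m\frac{\mathbf 1_{C_i}}{F_0(C_i)} .
$$

At every point of the rectangle, this mass times $\prod_ih(y_i)$ is at least $c$.

Let $Z$ be the union of the null sides of the remaining rectangles, so that $F_0(Z)=0$. Place mass $\delta$ on the likelihood ratio that equals $1$ off $Z$ and $\max(1,c/\delta)$ on $Z$. It contributes at least $c$ at every point of those rectangles.

Call the sum of all these masses $\nu$. Its total mass is at most $\delta+2c\delta M^{M+1}\le\eta/2$.

*Step 4: conclusion.* Let $\pi$ be $(1-\eta)\rho+\nu$, with the remaining mass placed on $h\equiv1$. That remainder is at least $\eta/2$. Hence $R^\pi_{0,M}\ge c$, and $T_{\pi,c}\le M$ always.

By Step 3, $R^\pi_{0,m}\ge c$ on $B_m$. Also $R^\pi\ge(1-\eta)R^\rho$. So, at every point of $\Omega^m$,

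$$
\phi_m\mathbf 1\{R^\pi_{0,m}<c\}\le\psi_m\mathbf 1\{R^\rho_{0,m}<c'\}+\delta .
$$

Combining this with (8) and Step 2 gives, for every $F$,

$$
N(\pi,c,F)\le\frac{1+\eta}{1-\eta}\,\frac c\gamma+\eta .
$$

For small enough $\eta$, inequality (6) now gives (3). $\square$

### Proof of Proposition 2

Label the bins 0 and 1. Let $F_0(\{1\})=p<r/2$, and let $F$ be the point mass at 1. Put $q=r-2p$. Let $\tau$ stop with probability $q$ at each observation equal to 1, and stop with certainty at two consecutive ones. Then $\bar d_\tau(F)=2-q$.

Under $P_\infty$, divide time into attempts. An attempt waits for a 1 and, if no alarm results, takes one more observation. Each attempt has mean length at least $1/p$ and ends in an alarm with probability at most $q+p$. Wald's identity gives

$$
E_\infty\tau\ge\gamma:=\frac1{p(r-p)}.
$$

Note that $r\gamma>1/p$.

Now let $T=T_{\pi,c}$ be any mixture rule. If $\int h(1)\,\pi(dh)\ge c$, then $T$ stops no later than the first 1, and $E_\infty T\le1/p<r\gamma$. So a mixture rule with $E_\infty T\ge r\gamma$ cannot stop at time 1 under $F$. Its delay is at least 2, and the ratio of delays is at least $2/(2-r+2p)$. Take $p$ small. $\square$

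### Proof of Theorem 3

Put $\ell=\log\gamma$, $\beta=\log\{1/\min_jf_0(j)\}$ and $M=\lceil\gamma\rceil$. Choose $K$ with $U(K+M)/K\le2/\gamma$. Apply Theorem 5, whose proof uses only Lemmas 7 and 8, to the restarted rule and to $g(x)=\log^+(\gamma/x)$. This function has integral $\gamma$. Call the resulting prior $\pi^*$, and set

$$
\pi=\tfrac12\pi^*+\tfrac12\lambda,
$$

where $\lambda$ is uniform on the simplex. This prior does not depend on the post-change spectrum.

Fix $f\ne f_0$ with $d_\tau(f)<\infty$. Draw $v$ uniformly from $\{0,\ldots,K-1\}$ and count time from the change. Let $\sigma$ be the time of the next alarm of the restarted rule. Let $R_m=R^\pi_{v,v+m}$, and let $T$ be the first $m$ with $R_m\ge\gamma$. Then $ET=\bar d_{T_{\pi,\gamma}}(f)$, and $E\sigma\le d_\tau(f)$ by Lemma 9. Inequality (5) and $R^\pi\ge R^{\pi^*}/2$ give

$$
E\big[\mathbf 1\{\sigma\le M\}\log^+(\gamma/R_\sigma)\big]\le2+\log2<3. \tag{10}
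$$

It suffices to bound $E(T-\sigma)^+$. We will use the fact that, from any stopping time, the conditional mean wait until $T$ is at most $ET$. This follows by discarding the earlier terms of the statistic.

*Step 1: growth of the statistic.* For a spectrum $q$, put

$$
\mu(q)=\sum_{j:f(j)>0}f(j)\log\frac{q(j)}{f_0(j)},\qquad I=\mu(f)\in(0,\beta].
$$

Suppose that at a stopping time the spectra with $\mu(q)\ge\kappa>0$ contribute an amount $Q>0$ to the statistic. Normalize their contributions to a probability measure $\omega$. By Jensen's inequality, the statistic $m$ steps later is at least $Q\exp(\xi_1+\cdots+\xi_m)$, where $\xi_i$ is $\int\log(q/f_0)\,\omega(dq)$ evaluated at the $i$th new observation.

Given the past, the $\xi_i$ are i.i.d., at most $\beta$, and have mean at least $\kappa$. Wald's identity bounds the conditional mean wait until $T$ by

$$
\{\log^+(\gamma/Q)+\beta\}/\kappa. \tag{11}
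$$

*Step 2: a rough bound.* Let $u=\lambda\{q:\mu(q)\ge I/2\}$, which is positive. Apply the argument of Step 1 to this part of the prior and to the window starting at the change. It gives $R_m\ge(u/2)\exp(\xi_1+\cdots+\xi_m)$. The increments are now bounded, have mean at least $I/2$, and have a law that depends only on $f$ and $f_0$. Hence

$$
ET\le2\{\ell+\log(2/u)+\beta\}/I. \tag{12}
$$

This proves the theorem for $\gamma$ below any fixed $\gamma_0(f,f_0)$. From now on we take $\gamma$ large in terms of $f$ and $f_0$ only.

Put $n=\lceil4\ell/I\rceil$. By (12) and Hoeffding's inequality, for large $\gamma$,

$$
n\le\min(M,5\ell/I),\qquad ET\le n,\qquad P(T>n)\le1/n .
$$

*Step 3: spectra with small drift contribute little.* Put $\kappa=I/40$ and $\zeta=\kappa/\beta$. Let $G$ be the event that every block of $m\ge\ell/(4\beta)$ consecutive observations among the first $n$ contains each bin $j$ at least $(1-\zeta)mf(j)$ times. Hoeffding's inequality and a union bound over at most $Dn^2$ cases give $P(G^c)\le1/n$ for large $\gamma$.

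Let $\mu(q)<\kappa$. On $G$, split each count in such a block into $(1-\zeta)mf(j)$ and a nonnegative remainder. The remainders add up to $\zeta m$. The log-likelihood ratio of $q$ on the block is therefore at most

$$
(1-\zeta)m\mu(q)+\zeta m\beta\le2\kappa n\le\ell/4 .
$$

On a shorter block it is at most $m\beta\le\ell/4$. So, on $G$ and for large $\gamma$, the spectra with $\mu(q)<\kappa$ contribute at most $n\gamma^{1/4}\le\gamma^{1/2}/2$ to each $R_t$ with $t\le n$.

*Step 4: three cases.* Let $Q$ be the contribution to $R_\sigma$ of the spectra with $\mu(q)\ge\kappa$. We split $E(T-\sigma)^+$ into three parts.

- The event $\{\sigma>n\}$ contributes at most $E(T-n)^+\le P(T>n)\,ET\le1$.
- The event $\{\sigma\le n,\ Q\ge R_\sigma/2\}$ contributes at most $(4+\beta)/\kappa$, by (10) and (11).
- The event $\{\sigma\le n,\ Q<R_\sigma/2\}$ is determined at time $\sigma$. By Step 3 it implies that $G$ fails or $R_\sigma<\gamma^{1/2}$. By (10) its probability is at most $1/n+6/\ell$. The remaining wait has conditional mean at most $n$, so the contribution is at most $1+30/I$.

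Thus $E(T-\sigma)^+\le2+(190+40\beta)/I$ for $\gamma\ge\gamma_0(f,f_0)$. Together with (12) and Lemma 6, this proves the theorem. $\square$

### Proof of Corollary 4

The first inequality follows from $d_\tau\le\bar d_\tau$.

For the second, apply Lemma 8 with $\Theta=\mathcal C$, $\Phi(\pi,f)=E_fT_{\pi,c}/e(f)$ and $s=W(c)$. It gives a prior with $\bar d_{T_{\pi,c}}\le W(c)\,e$ on $\mathcal C$. Lemma 6 bounds the run length of this rule.

For the third, suppose $E_\infty\tau\ge\gamma$ and $d_\tau\le s\,e$ on $\mathcal C$, with $s<\infty$. Then $1/e\le s/d_\tau$, so (4) gives $W(c)\le s(1+c/\gamma)$. Take the infimum over such $s$. $\square$

### Proof of Theorem 5

Let $\Phi(\pi,\theta)$ be the left side of (5). If $\pi_k\to\pi$ weakly, then $R^{\pi_k}_{v,t}\to R^\pi_{v,t}$ at every sample point, because each $\Lambda_{s,t}$ is continuous on the compact space $\Theta$. Since $g$ is lower semicontinuous, Fatou's lemma shows that $\Phi(\cdot,\theta)$ is lower semicontinuous too. Lemma 7 supplies the remaining hypothesis of Lemma 8, which gives the required prior. $\square$
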